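# Equilibria with a Collision Constraint: Prime Powers and PPA-$p$-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapron and Samieefar studied games in which players must avoid each other's strategies, and asked whether some natural variant of Nash equilibrium lies in TFNP but outside PPAD. We consider a relaxation of their disjointness constraint. Each pure strategy selects a resource at random, and the players share a budget on the expected number of collisions. Payoffs are arbitrary. We assume that the budget can be met when all players use the same mixed strategy, which can be checked in polynomial time.

Under this assumption, existence and complexity are determined by the factorization of the fixed number of players $k$. If $k$ is a power of a prime $p$, an exact constrained equilibrium exists for all but finitely many budgets. Finding an approximate one, with additive error in both the payoffs and the budget, is then PPA-$p$-complete. In particular, the problem is PPA-complete for bi-matrix games, so it lies outside PPAD unless PPA = PPAD. If $k$ is not a prime power, even approximate equilibria can fail to exist, and deciding existence is NP-hard. Both hardness results hold for inverse polynomial error.

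## 1 Introduction

The complexity of an equilibrium notion usually reflects the theorem that guarantees its existence. Nash equilibrium rests on Brouwer's theorem and is PPAD-complete [4, 6]. Debreu [7] and Rosen [24] allowed a player's admissible strategies to depend on the choices of the others. Their existence theorems are again fixed-point arguments on convex sets, and the corresponding computational problems are again in PPAD [3, 8, 17, 23].

Constraints that keep players apart are not covered by these theorems. The feasible profiles need not form a convex set, and a player may have no feasible reply to some choices of the others. Kapron and Samieefar [16] began the computational study of such constraints. They closed by asking for a natural variant of Nash equilibrium that is total but is not in PPAD. We show that a relaxation of their own disjointness constraint gives one, unless PPA = PPAD.

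### 1.1 Equilibrium with a Collision Constraint

Two mixed strategies $x,y$ have disjoint supports when $\langle x,y\rangle=0$. If strategies are viewed as resources, as in [16], this inner product is the probability of a collision.

We change this constraint in two ways. A pure strategy may select its resource at random, and collisions are allowed up to a budget $\eta$. For two players the constraint becomes $\langle Ax,Ay\rangle\le\eta$, where $A$ is a stochastic matrix. The solution concept is Debreu's: no player can gain by a deviation that respects the constraint.

We call a budget *symmetrically feasible* if the players can meet it by all using one mixed strategy. This condition concerns only $A$ and $\eta$. Neither the payoffs nor the equilibrium need be symmetric.

### 1.2 Main Results

For a fixed number $k\ge2$ of players and symmetrically feasible budgets, we obtain the following classification.

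| Number of players | Exact equilibrium | Approximate equilibrium |
|---|---|---|
| $2,4,8,\dots$ | exists for all but finitely many budgets | total, PPA-complete |
| a power of an odd prime $p$ | exists for all but finitely many budgets | total, PPA-$p$-complete |
| $6,10,12,\dots$ (not a prime power) | can fail on an interval of budgets | not total, NP-hard |

Approximation allows an additive error in the budget as well as in the payoffs (Definition 3.2). The input consists of explicit payoff tables, one matrix and two numbers. Without symmetric feasibility, the problem is NP-hard for every $k\ge 2$ (Remark 4.10).

### 1.3 Related Work

The PPAD membership results for constrained equilibria cited above assume a convex feasible set or the availability of a feasible reply to every profile [3, 8, 17, 23]. Jordan and Kamgarpour [15] study existence under playerwise concave constraints, with a constraint qualification for each player separately. We make none of these assumptions.

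The closest complexity result is due to Kontogiannis, Panageas, Pollatos and Yan [18]. They show that finding a Nash equilibrium of positive index is PPADS-complete. This also addresses the question of [16], by selecting among the equilibria of an unconstrained game. In our problem every equilibrium is accepted, and the additional difficulty comes from the existence principle. Relative to an oracle, PPA is contained in neither PPAD nor PPADS [2].

The classes PPA-$p$ were introduced in [22] and developed in [9, 11, 14]. We know of no earlier PPA-$p$-completeness result for constrained equilibria of normal-form games.

Several of our tools have established origins.

- A nonzero Euler characteristic is known to force equilibria of vector fields on suitable nonconvex sets [5, 25].
- The congruence between the Euler characteristics of a space and of its fixed set is classical [10].
- Distinctions between prime powers and other integers occur in Tverberg theory [21] and in envy-free division [1].
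- Oriented path following with equivariant tie-breaking is used for PPA-$p$ membership in [9].
- The simulation of circuits by games, including the averaging device in Appendix A.2, follows [4, 6].

## 2 Preliminaries

### 2.1 Game Theory Definitions

A *normal-form game* has $k$ players, a common strategy set $[n]$, and payoff tables with entries in $[0,1]$. It is *polymatrix* if each payoff is a sum of terms involving that player and at most one other. Throughout, $k$ is a constant.

The set of mixed profiles is $X=\Delta_n^k$. We write $F_i(x)\in\mathbb R^n$ for the expected payoffs of player $i$'s pure strategies against $x_{-i}$, and $F=(F_1,\dots,F_k)$. The Euclidean norm is $|\cdot|$, and $\Pi$ is Euclidean projection onto $X$.

**Definition 2.1.** A profile $x\in X$ is a *critical point* of a function $\Psi$ if $\langle\nabla\Psi(x),x'-x\rangle\ge0$ for all $x'\in X$. Equivalently, $x$ is a zero of
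$$r_\Psi(x)=x-\Pi(x-\nabla\Psi(x)).$$
The number $\Psi(x)$ is then a *critical value*.

### 2.2 Computational Complexity Definitions

TFNP is the class of total search problems whose solutions have polynomial length and can be verified in polynomial time. In the next definition, graphs are given by circuits that list neighbors.

**Definition 2.2.** For a prime $p$, PPA-$p$ consists of the TFNP problems reducible to either of the following equivalent problems [14].

- **Bipartite-mod-$p$.** Given a bipartite graph with degrees at most $p$ and a vertex whose degree is neither $0$ nor $p$, find another such vertex.
- **Imbalance-mod-$p$.** Given a directed graph and a vertex whose out-degree minus in-degree is not divisible by $p$, find another such vertex.

We have PPA-2 = PPA, and PPAD is contained in every PPA-$p$ [11, 14]. As in [16], *EXP-approx* means that the error $\epsilon$ is given in binary. *POLY-approx* means that $1/\epsilon$ is given in unary.

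## 3 Equilibria with a Collision Constraint

### 3.1 Problem Definitions

**Definition 3.1.** A *resource matrix* $A$ has one column for each pure strategy, and each column is a probability distribution over resources. Players draw their resources independently. The expected number of colliding pairs is
$$\Phi(x)=\sum_{i<j}\langle Ax_i,Ax_j\rangle .$$
A budget $\eta$ is *symmetrically feasible* if
$$\eta\ge\eta_0:=\min_{z\in\Delta_n}\Phi(z,\dots,z).$$

The number $\eta_0$ is the value of a convex quadratic program, so it can be computed in polynomial time [19].

**Definition 3.2.** A profile $x$ is an *$\epsilon$-constrained equilibrium* if $\Phi(x)\le\eta+\epsilon$ and no player $i$ gains more than $\epsilon$ by a deviation $x_i'$ satisfying
$$\Phi(x_i',x_{-i})\le\max\{\eta,\Phi(x)\}.$$
The problem **$k$-Collision** asks for such a profile, given a rational $k$-player game, a rational resource matrix, a rational budget $\eta\ge\eta_0$, and $\epsilon>0$.

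For $\epsilon=0$ this is Debreu's constrained equilibrium, which we call *exact*. An exact equilibrium for any budget in $[\eta,\eta+\epsilon]$ is an $\epsilon$-constrained equilibrium for $\eta$. Solutions can be verified by linear programming.

Taking $k=2$, $A=I$ and $\eta=\epsilon=0$ gives the constrained disjoint equilibrium of [16]. That budget is not symmetrically feasible, and rock-paper-scissors has no such equilibrium [16].

### 3.2 An Application

Suppose that the players are transmitters and the resources are channels. Each pure strategy is a randomized access protocol, and a regulator bounds the expected interference. Symmetric feasibility says that the bound can be met without assigning different roles to the transmitters.

**Example 3.3.** Two transmitters choose between protocols with channel distributions $(1,0)$ and $(\frac34,\frac14)$. If they use the first with probabilities $s$ and $t$, then
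$$\Phi=\tfrac12+\tfrac18(1+s)(1+t),\qquad \eta_0=\tfrac58 .$$
For $\eta=\frac{11}{16}$, the profiles $(\frac12,0)$ and $(0,\frac12)$ are feasible but their midpoint is not. There is also no feasible reply to $t=1$. Thus symmetric feasibility implies neither Rosen's hypothesis nor Debreu's.

### 3.3 Main Theorems

**Theorem 3.4.** *Let $k$ be a prime power. For every $k$-player game and resource matrix, an exact constrained equilibrium exists for all but finitely many budgets $\eta\ge\eta_0$. Every exception is a critical value of $\Phi$.*

**Theorem 3.5.** *Let $k\ge 2$ be a power of the prime $p$. Then $k$-Collision is PPA-$p$-complete. Membership holds under EXP-approx. Hardness holds under POLY-approx, even for polymatrix games.*

**Theorem 3.6.** *Suppose that $k\ge2$ is not a prime power.*

*(a) Some $k$-player instance with $\eta>\eta_0$ and $\epsilon>0$ has no $\epsilon$-constrained equilibrium.*

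*(b) Under POLY-approx, and with $\eta>\eta_0$, it is NP-hard to distinguish instances with an exact constrained equilibrium from instances with no $\epsilon$-constrained equilibrium.*

### 3.4 Technical Overview

For membership, we deform the game into one where all players minimize $\Phi$, and follow equilibria along the deformation while the budget is respected. A path that does not produce a constrained equilibrium ends at a critical point of $\Phi$. After a perturbation, exactly one critical point is symmetric. The others form orbits under permutations of the players. When $k$ is a power of $p$, the sizes of these orbits are divisible by $p$.

The hardness results rest on one realization result, Proposition 4.3. Let each player choose a vector, with the $k$ vectors summing to zero. A single collision constraint can forbid the event that all $k$ vectors lie near a prescribed set, even a set described by a circuit. This cuts obstacles out of a convex region. The payoffs can then simulate a vector field whose unwanted zeros are hidden inside the obstacles.

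For PPA-$p$-hardness, the obstacles come in groups of $k$ and have Euler characteristic $+1$ or $-1$. We cancel them in pairs along a matching, so that equilibria occur only next to unmatched obstacles. When $k$ is not a prime power, the obstacles can have total Euler characteristic $1$, and all zeros can be hidden.

## 4 Proofs of Main Theorems

### 4.1 Existence, Membership in PPA-$p$, and Theorem 3.4

**Proposition 4.1.** *Let $k$ be a power of $p$. Given an instance of $k$-Collision, the problem of finding $(x,\lambda)\in X\times[0,1)$ with*
$$\Phi(x)\le\eta+\epsilon,\qquad \lambda=0\ \text{ or }\ \Phi(x)\ge\eta, \tag{1}$$
$$\langle(1-\lambda)F(x)-\lambda\nabla\Phi(x),\,x'-x\rangle\le(1-\lambda)\epsilon\quad\text{for all }x'\in X \tag{2}$$
*is total and belongs to PPA-$p$.*

*Proof.* Put $N=kn$. We choose $\sigma,\rho,\xi$ and a mesh size, in that order. Each has the form $2^{-\mathrm{poly}}$ and is sufficiently small in terms of the earlier choices.

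**Choosing a level.** By Lemma A.1, the critical values of $\Phi$ have denominators at most $2^{\mathrm{poly}}$. Moving $\eta+\epsilon/2$ by a sufficiently small amount therefore gives a level $\eta'\in(\eta,\eta+\epsilon)$ at distance at least $3\sigma$ from both endpoints and from every critical value. The same lemma gives $\rho$ such that
$$x\in[-1,2]^N,\quad|\Phi(x)-\eta'|\le2\sigma\quad\Longrightarrow\quad|r_\Phi(x)|\ge\rho. \tag{3}$$

**Isolating the critical points.** Compute the minimizer $z^*$ of the strictly convex function $\Phi(z,\dots,z)+k\xi|z|^2$ on $\Delta_n$ [19]. Define
$$\Psi(x)=\Phi(x)+\xi\sum_i\Big(|x_i|^2+\sum_{s\notin\operatorname{Supp}(z^*)}x_{i,s}\Big).$$
This function is invariant under permutations of the players.

On the direction space of any face of $X$, the nonzero eigenvalues of the Hessian of $\Phi$ have absolute value at least $2^{-\mathrm{poly}}$. For small $\xi$, the Hessian of $\Psi$ is therefore nonsingular on every face. Each face has at most one critical point of $\Psi$ in its relative interior, so all critical points are isolated.

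By symmetry, $x^*=(z^*,\dots,z^*)$ is critical. By strict convexity on the diagonal, it is the only symmetric critical point. It satisfies $\Phi(x^*)\le\eta_0+k\xi<\eta'-2\sigma$.

The linear term in $\Psi$ makes complementarity strict at $x^*$. Hence, on a ball of radius $2^{-\mathrm{poly}}$ about $x^*$,
$$r_\Psi(x)=D(x-x^*),\qquad D=(I-P)+P\nabla^2\Psi .$$
Here $P$ projects orthogonally onto the direction space of the smallest face containing $x^*$. The matrix $D$ is nonsingular and commutes with permutations of the players.

**Labels.** Let
$$f(x,\lambda)=D^{-1}\big[x-\Pi\big(x+(1-\lambda)F(x)-\lambda\nabla\Psi(x)\big)\big].$$
Take the Kuhn triangulation of a fine grid on $[-1,2]^N\times[0,1]$. Its simplices are the chains that cross a grid cube by increasing one coordinate at a time. Label a vertex $0$ if all coordinates of $f$ are nonpositive there. Otherwise, label it by the first $j$ with $f_j>0$.

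We modify this rule on the top face $\lambda=1$. For a nonsymmetric critical point $c$ of $\Psi$, let $c_0$ be the lexicographically first point of its orbit. Let $g_c$ be the first player permutation carrying $c_0$ to $c$, with $g_{c_0}$ the identity. In a small ball about $c$, give $x$ the image under $g_c$ of the original label of $g_c^{-1}x$. Here $g_c$ permutes the coordinate labels and fixes $0$.

By Lemma A.1, these balls can be taken disjoint and of a common radius $2^{-\mathrm{poly}}$. The center can be recovered from any point of a ball by continued fractions, so labels are computable in polynomial time. Since $f(\cdot,1)$ is equivariant, label $j>0$ still implies $f_j>0$, and label $0$ still implies $f\le0$.

**The graph.** A *door* is an $N$-dimensional face carrying all labels $0,\dots,N$. On a door, $|f|$ is at most $2^{\mathrm{poly}}$ times the mesh size. In particular, $x$ is very close to $X$, so no door lies on a side of the box.

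Suppose an $(N+1)$-simplex contains a door $v_0,\dots,v_N$, ordered by label, and one more vertex $v$. It then contains exactly two doors, which we join by an arc. The arc leaves the first door when
$$\det(v_1-v_0,\dots,v_N-v_0,v-v_0)>0,$$
and enters it otherwise. The two doors give opposite signs, so this is consistent. Every interior door has one incoming and one outgoing arc.

Keep an arc only if $\Phi\le\eta'$ at all vertices of its simplex. An unbalanced door now lies on the bottom face, on the top face, or next to the level $\Phi=\eta'$.

**The top face.** Every top door is very close to a critical point $c$ of $\Psi$, by Lemma A.1. Since $|r_\Phi(c)|<\rho$ for small $\xi$, (3) gives $|\Phi(c)-\eta'|>2\sigma$. The door's arc is therefore kept exactly when $\Phi(c)<\eta'$, which depends only on the orbit of $c$.

Near $x^*$ we have $f(x,1)=x-x^*$, and there is exactly one door. Indeed, its chain must start at $x^*$ rounded down and increase the coordinates in the order $N,N-1,\dots,1$. This door is known and has imbalance $\pm1$.

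For nonsymmetric $c$, the map $g_c$ is a bijection from the doors near $c_0$ to those near $c$. It applies the same permutation to coordinates and to labels, so it preserves the sign of the determinant above. Corresponding doors thus have equal imbalance.

The size of the orbit is a multinomial coefficient divisible by $\binom kj$ for some $0<j<k$. Because $k$ is a power of $p$, this size is divisible by $p$. Split each orbit lexicographically into groups of $p$, and merge corresponding doors within each group. All merged vertices are balanced modulo $p$. We have constructed an instance of Imbalance-mod-$p$.

**Decoding.** A solution is a door with a kept arc that lies on the bottom face or next to the level $\eta'$. Take one of its vertices $(\tilde x,\lambda)$ and set
$$x=\Pi\big(\tilde x+(1-\lambda)F(\tilde x)-\lambda\nabla\Psi(\tilde x)\big).$$
For a fine mesh, $|x-\tilde x|\le\xi$. Thus (1) holds, and the projection inequality bounds the left side of (2) by $\mathrm{poly}(n)\,\xi$.

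On the bottom face, $\lambda=0$. Next to the level $\eta'$, nonexpansiveness of $\Pi$ and (3) give
$$\rho\le|r_\Phi(\tilde x)|\le \mathrm{poly}(n)\,(\xi+1-\lambda).$$
In either case $1-\lambda\ge\rho/\mathrm{poly}(n)$. So (2) holds for small $\xi$. ∎

Payoffs and $\Phi$ are affine in each player's own strategy. Conditions (1) and (2) therefore make $x$ an $\epsilon$-constrained equilibrium. This proves the membership part of Theorem 3.5.

#### 4.1.1 Proof of Theorem 3.4

Approximate the data by rational, symmetrically feasible instances, and apply Proposition 4.1 with $\epsilon\to0$. A subsequence of the solutions converges to a pair $(x,\lambda)$ satisfying (1) and (2) with $\epsilon=0$.

If $\lambda<1$, then $x$ is an exact constrained equilibrium. If $\lambda=1$, then $x$ is critical for $\Phi$ and $\Phi(x)=\eta$. There are only finitely many critical values, by Lemma A.1. ∎

### 4.2 Realizing Obstacles by a Collision Constraint

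From now on, *small* means inverse polynomial in the input size and sufficiently small in terms of all earlier choices. A map is *tame* if its values and Lipschitz constant are polynomially bounded and it can be evaluated to any inverse polynomial accuracy in polynomial time. The letter $K$ denotes polynomial bounds that may change from line to line.

**Definition 4.2.** Fix an integer $R\ge2$ and an even integer $w\ge2$. For $d\ge w$, let
$$E=\Big\{a=(a_1,\dots,a_k)\in(\mathbb R^d)^k:\ \sum_i a_i=0\Big\}.$$
An *obstacle instance* consists of a function $U$ on $\mathbb R^d$ and a vector field $u:E\to E$. Both are considered only where all coordinates lie in $[-2R,2R]$. Writing $W(a)=\sum_iU(a_i)$, we require:

- **(O1)** $U$ is a sum of polynomially many $C^2$ terms, each depending on at most $w$ coordinates. The terms are rational-valued and computable in polynomial time on rational inputs. They and their first two derivatives are polynomially bounded.
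- **(O2)** $u$ is tame, and $u_{i,r}(a)\,a_{i,r}\le0$ whenever $|a_{i,r}|\ge R-1$.
- **(O3)** $W(0)\ge2$.

A *$\delta$-rest point* is a point $a\in E$ with $W(a)\ge\frac12$ such that

1. $|u(a)|\le\delta$, or
2. $W(a)\le2$ and $\langle\nabla W(a),u(a)\rangle\le\delta$.

The obstacles are the regions where $W$ is low. At a rest point, the field nearly vanishes or fails to point away from an adjacent obstacle.

**Proposition 4.3.** *Let $k\ge2$. Given an obstacle instance and an inverse polynomial $\delta$, one can construct in polynomial time a polymatrix instance of $k$-Collision, with $\eta>\eta_0$ and inverse polynomial $\epsilon$, such that every $\epsilon$-constrained equilibrium yields a $\delta$-rest point. The decoding takes polynomial time.*

#### 4.2.1 Essential Lemmas for Proposition 4.3

We first represent $W$ by a multilinear function on a linear slice of the simplex. We then show that the equations of the slice need no constraints of their own.

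**Strategies.** Write $U=\sum_{l=1}^mU_l$, where $U_l$ depends on a set $I_l$ of exactly $w$ coordinates. Adding zero terms if necessary, assume that each coordinate $r$ lies in $m_r\ge1$ of these sets. Choose a small $\beta$ with $1/\beta$ an integer. The functions
$$c_l(t)=\sum_{r\in I_l}\frac{t_r^2}{2m_r}-\beta^2U_l(t)$$
are then convex on $[-R,R]^{I_l}$. Their sum is $c(t)=\frac12|t|^2-\beta^2U(t)$.

A pure strategy is a pair $(l,t)$, where $t$ lies on the grid of mesh $\beta^8$ in $[-R,R]^{I_l}$. We call the strategies with a given $l$ a *block*. The number $n$ of strategies is polynomial. Define linear functions of $z\in\mathbb R^n$ by
$$\mu_l(z)=m\sum_tz_{l,t},\qquad a^l(z)=m\sum_tz_{l,t}\,t,\qquad C(z)=m\sum_{l,t}z_{l,t}\,c_l(t).$$
Let $l(r)$ be the first block containing $r$, and define $a(z)\in\mathbb R^d$ by $a(z)_r=a^{l(r)}_r(z)$.

**The slice.** Let $L$ be the matrix whose rows are the functions $\mu_l-\mu_1$ for $l>1$, and $a^l_r-a^{l(r)}_r$ for $r\in I_l$ and $l\ne l(r)$. One more zero term adds $w+1$ rows, so we may assume that the number of rows is even.

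The matrix $L$ has a polynomially bounded right inverse $L^+$ whose columns sum to zero. To construct it, adjust the $\mu_l$ by moving weight among the strategies $(l,0)$. Adjust $a^l_r$ by moving weight between the two opposite grid points $\pm R$ on axis $r$ of block $l$.

Put $P=\{z\in\Delta_n:Lz=0\}$. It contains the uniform strategy $z^\circ$. For $z\in P$, every block has mass $1/m$, and its conditional mean is the restriction of $a(z)$. Hence $a(z)\in[-R,R]^d$, and Jensen's inequality gives $C(z)\ge c(a(z))$.

Conversely, take $t\in[-R,R]^d$. Choose a uniformly random block and round its coordinates independently to adjacent grid values, preserving their means. This defines a tame map $\operatorname{lift}$ into $P$ with
$$a(\operatorname{lift}t)=t,\qquad C(\operatorname{lift}t)\le c(t)+K\beta^8 .$$
Here and in Lemma 4.4, $K$ does not depend on $\beta$.

**Motion within the slice.** For $x\in X$, put
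$$a_i=a(x_i),\qquad S=\sum_ia_i,\qquad g(x)=\sum_{i<j}\langle a_i,a_j\rangle+\sum_iC(x_i).$$
For $x\in P^k$ we have
$$g(x)=e-\beta^2W(a),\qquad\text{where}\quad e=\tfrac12|S|^2+\sum_i\big(C(x_i)-c(a_i)\big)\ge\tfrac12|S|^2. \tag{4}$$
Let $\bar a=(a_i-S/k)_i\in E$. With $\operatorname{clip}$ denoting coordinatewise truncation to $[-R,R]$, define
$$a_i''=\operatorname{clip}(a_i-\beta^3S),\qquad a'=\operatorname{clip}\big(a''+\beta^4u(\bar a)\big),\qquad T(x)=(\operatorname{lift}a_i')_i .$$
The map $T:P^k\to P^k$ is tame.

**Lemma 4.4.** *Suppose that $x\in P^k$, that $g(x)\le-\frac34\beta^2$, and that $\bar a$ is not a $\delta$-rest point. Then:*

*(a) $|a'-a|\ge\beta^4\delta/(k+1)$.*

*(b) If also $g(x)\ge-\frac54\beta^2$, then $\langle\nabla g(x),T(x)-x\rangle\le-\beta^7$.*

*Proof.* By (4), $|S|\le K\beta$ and $W(a)\ge\frac34$. Thus $|a-\bar a|\le K\beta$ and $W(\bar a)\ge\frac12$. By (O2), the clipping in the definition of $a'$ has no effect.

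Put $\Delta=a'-a$. We claim that
$$|a''-a|\le\sqrt k\,\beta^3|S|,\qquad\Big\langle S,\sum_i\Delta_i\Big\rangle\le-\beta^3|S|^2. \tag{5}$$
The first inequality is immediate. For the second, note that $\sum_iu_i=0$. In each coordinate $r$ with $S_r\ne0$, some $a_{i,r}$ has the sign of $S_r$, so it moves by the full amount $-\beta^3S_r$ in $a''$. No other entry moves in the opposite direction.

It follows from (5) that $\beta^3|S|\le\sqrt k\,|\Delta|$, and hence that $\beta^4|u(\bar a)|\le(k+1)|\Delta|$. Since $|u(\bar a)|>\delta$, this proves (a).

For (b), Taylor's theorem gives
$$C(T_i(x))\le c(a_i)+\langle a_i-\beta^2\nabla U(a_i),\Delta_i\rangle+K|\Delta_i|^2+K\beta^8.$$
Consequently,
$$
\begin{aligned}
\langle\nabla g(x),T(x)-x\rangle&=\sum_i\langle S-a_i,\Delta_i\rangle+\sum_i\big(C(T_i(x))-C(x_i)\big)\\
&\le\Big\langle S,\sum_i\Delta_i\Big\rangle-\beta^2\langle\nabla W(a),\Delta\rangle-\big(e-\tfrac12|S|^2\big)+K|\Delta|^2+K\beta^8\\
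&\le-\beta^3|S|^2+K\beta^5|S|-\big(e-\tfrac12|S|^2\big)-\beta^6\langle\nabla W(\bar a),u(\bar a)\rangle+K\beta^7\\
&\le-\beta^3e-\beta^6\langle\nabla W(\bar a),u(\bar a)\rangle+K\beta^7 .
\end{aligned}
$$
The third line uses (5) and $|\Delta|\le K\beta^4$. The last uses $K\beta^5|S|\le\frac12\beta^3|S|^2+K^2\beta^7$.

If $e>\beta^2/2$, the bound is at most $-\beta^5/2+K\beta^6$. Otherwise (4) gives $W(a)\in[\frac34,\frac74]$, so $W(\bar a)\in[\frac12,2]$. The bound is then at most $-\beta^6\delta+K\beta^7$. Both quantities are at most $-\beta^7$ for small $\beta$. ∎

**Motion off the slice.** From here on, $K$ may depend on $\beta$. Define a tame retraction onto $P$ by
$$\pi(z)=\frac{z-L^+Lz+\nu z^\circ}{1+\nu},\qquad\nu=n\|L^+Lz\|_\infty .$$
We apply $L$, $L^+$ and $\pi$ to profiles player by player. Put $Y=Lx$ and $s=|Y|$, so that $|\pi x-x|\le Ks$. Define
$$(HY)_i=\sum_{j\ne i}Y_j,\qquad q=\tfrac12\langle Y,HY\rangle=\sum_{i<j}\langle Y_i,Y_j\rangle .$$
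The eigenvalues of $H$ are $k-1$ and $-1$. Thus $|HY|\ge s$ and $|q|\le ks^2/2$.

Let $J$ rotate consecutive pairs of coordinates in each $Y_i$ through a right angle. It is skew-symmetric and commutes with $H$. Hence $JY$ is orthogonal to both $Y$ and $HY$.

Choose a small $\omega$, and then a small $\gamma$ that is the square of a rational. Set
$$\Phi_0(x)=q+\gamma g(x),$$
$$v(x)=\omega\big(T(\pi x)-x\big)+L^+(J-H)Y+K_0s\,(x^\circ-x).$$
Here $x^\circ=(z^\circ,\dots,z^\circ)$, and $K_0$ is a polynomial bound such that every entry of $L^+(J-H)Y$ has absolute value at most $K_0s/n$. The field $v$ is tame, and $x+tv(x)\in X$ for $0\le t\le1/K$.

The rotation term prevents $v$ from vanishing off the slice, although many profiles there are feasible.

**Lemma 4.5.** *Suppose that $x\in X$, that $\Phi_0(x)\le-\frac78\gamma\beta^2$, and that the point $\bar a$ obtained from $\pi x$ is not a $\delta$-rest point. Then:*

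*(a) $|v(x)|$ is at least an inverse polynomial independent of $x$.*

*(b) If also $\Phi_0(x)\ge-\frac98\gamma\beta^2$, then $\langle\nabla\Phi_0(x),v(x)\rangle\le-\gamma^2$.*

*Proof.* The bounds $K$ below do not depend on $\omega$ or $\gamma$. We have
$$Lv=(J-H)Y-(\omega+K_0s)Y .$$
So $\langle Lv,JY\rangle=s^2$, which gives $s\le K|v|$. Moreover,
$$s^2\le\frac{\gamma\beta^2}{8k}\quad\Longrightarrow\quad\Big|g(\pi x)-\frac{\Phi_0(x)}\gamma\Big|\le\frac{|q|}{\gamma}+Ks\le\frac{\beta^2}8. \tag{6}$$

If the premise of (6) fails, (a) follows from $s\le K|v|$. If it holds, Lemma 4.4(a) applies to $\pi x$ and gives $|v|\ge\omega/K-Ks$. Together with $s\le K|v|$, this again proves (a).

Under the hypothesis of (b), $|q|\le K\gamma$. The derivative of $q$ along $v$ is therefore
$$\langle HY,Lv\rangle=-|HY|^2-2(\omega+K_0s)q\le-\tfrac12s^2+K\gamma s .$$
Let $\Theta=\langle\nabla g(\pi x),T(\pi x)-\pi x\rangle$. Then $|\Theta|\le K$, and the derivative of $g$ along $v$ is at most $\omega\Theta+Ks$. Hence
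$$\langle\nabla\Phi_0,v\rangle\le-\tfrac14s^2+K\gamma^2+\gamma\omega\Theta .$$

If the premise of (6) holds, Lemma 4.4(b) bounds this by $K\gamma^2-\gamma\omega\beta^7$. Otherwise it is at most $-\gamma\beta^2/(32k)+K\gamma^2+K\gamma\omega$. By the order in which $\omega$ and $\gamma$ were chosen, both bounds are at most $-\gamma^2$. ∎

The last lemma turns a tame field into payoffs. It is proved in Appendix A.2.

**Lemma 4.6.** *Given a tame $v:X\to\mathbb R^{kn}$ and an inverse polynomial $\delta'$, one can construct in polynomial time a polymatrix game with strategy set $[n]\times[n']$, and inverse polynomials $\kappa,\epsilon_0$, with the following properties.*

*(a) Payoffs depend only on the two marginals of each mixed strategy. Let $x\in X$ denote the first marginals.*

*(b) Suppose no player gains more than $\epsilon_0$ by changing only the second marginal. Then there is $\tilde v$ with $|\tilde v-v(x)|\le\delta'$ such that changing $x_i$ to $x_i'$ changes player $i$'s payoff by $\kappa\langle\tilde v_i,x_i'-x_i\rangle$.*

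*Given also a 3CNF formula, one can construct a variant satisfying (a) as follows. If the formula is unsatisfiable, (b) holds. If it is satisfiable, every $x\in X$ is the profile of first marginals of an exact Nash equilibrium.*

#### 4.2.2 Proof of Proposition 4.3

Let $\Gamma$ be a sufficiently large polynomial. Associate with each pure strategy, viewed as a unit vector $z$, the vector
$$\theta(z)=\Big(Lz,\ \ \sqrt\gamma\,a(z),\ \ \Gamma+\frac{\gamma C(z)}{(k-1)\Gamma}\Big).$$
Extending $\theta$ linearly to mixed strategies gives
$$\sum_{i<j}\langle\theta(x_i),\theta(x_j)\rangle=\binom k2\Gamma^2+\Phi_0(x)+\mathrm{err}(x).$$
The error and its gradient are at most $K/\Gamma^2$.

Let $\ell$ be the dimension of $\theta$, and let $\Gamma'$ be a polynomial bound on the absolute values of its entries. Take the columns of $A$ to be the probability vectors
$$\frac1{2\ell}\big(\mathbf 1+\theta(z)/\Gamma',\ \ \mathbf 1-\theta(z)/\Gamma'\big).$$
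Then $\Phi=\alpha_0+\alpha_1(\Phi_0+\mathrm{err})$ for a constant $\alpha_0$ and an inverse polynomial $\alpha_1>0$. Set $\eta=\alpha_0-\alpha_1\gamma\beta^2$.

If every player uses $\operatorname{lift}0$, then $\Phi_0=-\gamma\beta^2W(0)\le-2\gamma\beta^2$. Thus $\eta>\eta_0$.

Use the payoffs that Lemma 4.6 provides for $v$ and a small $\delta'$. Resources depend only on the first component of a pure strategy. Finally, choose a small $\epsilon\le\epsilon_0$.

Consider an $\epsilon$-constrained equilibrium with first marginals $x$. Changing a second marginal does not affect $\Phi$, so Lemma 4.6(b) applies. Also $\Phi_0(x)\le-\frac78\gamma\beta^2$. Suppose that the point $\bar a$ obtained from $\pi x$ is not a $\delta$-rest point. There are two cases.

- If $\Phi_0(x)\ge-\frac98\gamma\beta^2$, Lemma 4.5(b) gives a player $i$ with $\langle\nabla_i\Phi_0,v_i\rangle\le-\gamma^2/k$. Moving along $v_i$ decreases $\Phi$.
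- Otherwise the budget has inverse polynomial slack. Choose $i$ maximizing $|v_i|$ and use Lemma 4.5(a).

In both cases $|v_i|$ has an inverse polynomial lower bound, and $x_i+tv_i$ is a permitted deviation for an inverse polynomial $t$. Neither bound depends on $\delta'$ or $\epsilon$. The deviation gains
$$\kappa t\langle\tilde v_i,v_i\rangle\ge\tfrac12\kappa t|v_i|^2>\epsilon,$$
a contradiction. Hence $\bar a$ is a $\delta$-rest point. ∎

### 4.3 PPA-$p$-Hardness and Theorem 3.5

#### 4.3.1 Essential Elements for Theorem 3.5

We reduce from a signed matching problem.

**Definition 4.7.** In **Bundles-$k$**, circuits specify a set $\mathcal B$ of binary strings called *bundles*, a sign for each bundle, and a partner map $\mathrm{mate}$. The elements of $\mathcal B\times[k]$ are *points*, and each inherits the sign of its bundle. One positive point is given as the *root*.

Two non-root points are *matched* if they have opposite signs and $\mathrm{mate}$ exchanges them. The task is to find an unmatched point other than the root.

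**Lemma 4.8.** *If $k=p^j$ with $j\ge1$, then Bundles-$k$ is PPA-$p$-hard.*

*Proof.* First let $j=1$. Given an instance of Bipartite-mod-$p$, take enough copies that the degrees of the distinguished vertices sum to $-1$ modulo $p$.

Each vertex of degree $p$ becomes a bundle whose points are its edge ends. The bundle is positive if the vertex is on the distinguished side, and negative otherwise. Group the edge ends at the distinguished vertices, together with a new root, into further positive bundles. Let $\mathrm{mate}$ exchange the two ends of each edge. The edge of an unmatched point leads to an undistinguished vertex whose degree is neither $0$ nor $p$.

For general $j$, use $j$-tuples of points. Their bundles are indexed by $\mathcal B^j$, have size $p^j$, and carry the product of the signs. The new root is the tuple of roots. Apply $\mathrm{mate}$ to the first non-root entry of a tuple. If that entry is matched, then so is the tuple. ∎

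Fix $R=2k+2$. We write $a_i=(y_i,b_i)$, with a *position* $y_i\in\mathbb R^{d-2}$ and a *shape coordinate* $b_i\in\mathbb R^2$. Accordingly, $E=E_1\times E_2$. Gradients of functions on these spaces are taken within the spaces.

**Shapes.** Fix a rational polynomial $G$ with the following properties on $[-2R,2R]^2$:

- $G(t)\ge2|t|^2$;
- $\nabla G\ne0$ wherever $\frac14\le G\le3$;
- $\{G\le3\}$ is a disc with two holes.

To obtain one, take a smooth function equal to $\frac18$ on a two-holed disc inside $\{|t|\le\frac1{10}\}$, and let it rise across a thin collar to a large constant. A close $C^1$ approximation retains the three properties.

Put $\varphi(t)=G(t)-\frac k{k-1}|t|^2\ge0$. On $E_2$, define $W_+(b)=|b|^2$ and, for $j\in[k]$,
$$W_j(b)=|b|^2+\varphi(b_j)=G(b_j)+\sum_{i\ne j}\Big|b_i+\frac{b_j}{k-1}\Big|^2 .$$
Each of these functions has nonzero gradient wherever its value lies in $[\frac14,3]$. The set $\{W_+\le3\}$ is a ball, and $\{W_j\le3\}$ deformation retracts to a copy of $\{G\le3\}$. Their Euler characteristics are
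$$\chi\{W_+\le3\}=1,\qquad\chi\{W_j\le3\}=-1. \tag{7}$$

Also fix a $C^2$ piecewise polynomial $\zeta:\mathbb R\to[0,1]$, with rational coefficients, that is $0$ below $\frac13$ and $1$ above $\frac23$.

**Positions.** Take a NAND circuit that, on input $\tau$, decides whether $\tau\in\mathcal B$ and computes two groups of wires,
$$(s_+,\ s_+\tau)\qquad\text{and}\qquad(s_-,\ s_-\tau).$$
Here $s_+$ and $s_-$ are the indicators of the two signs. Let $\operatorname{code}(\tau)$ consist of a leading $1$ followed by all wire values. A redundant gate, if needed, makes its length $d-2$ even.

Identify the point $(\tau,i)$ with the vector $h\in E_1$ given by
$$h_i=(k-1)\operatorname{code}(\tau),\qquad h_j=-\operatorname{code}(\tau)\quad(j\ne i).$$
We call $i$ its *leader*.

Let $\mathcal F$ consist of the following polynomials in one player's position $z=(z_0,z_1,\dots)$:

- $(z_0-k+1)(z_0+1)$;
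- $z_r(z_r-z_0)$ for each wire $r$;
- $z_0z_r+z_{r'}z_{r''}-z_0^2$ for each gate $r=\mathrm{NAND}(r',r'')$;
- $z_{\mathrm{out}}-z_0$, where $\mathrm{out}$ is the wire deciding membership in $\mathcal B$.

Their common zeros are exactly the vectors $(k-1)\operatorname{code}(\tau)$ and $-\operatorname{code}(\tau)$ with $\tau\in\mathcal B$. For a large polynomial $\Lambda$, define
$$U(z,t)=\Lambda\sum_{f\in\mathcal F}f(z)^2+|t|^2+\zeta(z_{s_-})\varphi(t),\qquad V(y)=\Lambda\sum_i\sum_{f\in\mathcal F}f(y_i)^2 .$$
Conditions (O1) and (O3) hold with $w=4$, and $W(y,b)\ge V(y)+|b|^2$. When $y$ is within $\frac14$ of a point $h$,
$$W(y,b)=V(y)+W_h(b). \tag{8}$$
Here $W_h=W_+$ if $h$ is positive, and $W_h=W_j$ if $h$ is negative with leader $j$.

**Lemma 4.9.** *If $y\in E_1$ and $V(y)\le2$, then $y$ is within $\frac1{100}$ of a point $h$, and $\langle\nabla V(y),y-h\rangle\ge V(y)$.*

*Proof.* Let $t=\max_{i,f}|f(y_i)|\le\sqrt{2/\Lambda}$. The first two kinds of polynomials place $y$ within $O(t)$, in the maximum norm, of an integer vector $h$. The integers $f(h_i)$ and the entries of $\sum_ih_i$ are $O(t)$, so they vanish.

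Thus each $h_i$ is $k-1$ or $-1$ times the code of a bundle. The leading coordinates sum to zero, so exactly one player has the factor $k-1$. That player's code is the average of the other codes. As codes are binary, they all agree, and $h$ is a point. For large $\Lambda$ we have $|y-h|\le\frac1{100}$.

Finally, $\langle\nabla f(y_i),y_i-h_i\rangle=f(y_i)+O(t^2)$. Hence
$$\langle\nabla V(y),y-h\rangle\ge2V(y)-O(\Lambda|\mathcal F|t^3).$$
Since $V(y)\ge\Lambda t^2$, the claim follows for large $\Lambda$. ∎

**Cancelling two obstacles.** For each $j\in[k]$, consider these subsets of $\mathbb R\times E_2$:
$$\Omega=[-\tfrac14,\tfrac54]\times\{|b|\le2\},$$
$$O^+=\{100t^2+W_+(b)\le3\},\qquad O^-=\{100(t-1)^2+W_j(b)\le3\}.$$
The sets $O^\pm$ are disjoint smooth domains in the interior of $\Omega$. By (7), their Euler characteristics sum to zero. Their complement in $\Omega$ is connected: from any of its points, moving $t$ away from the nearer of $0$ and $1$ reaches a slice that meets neither set, and that slice meets $\partial\Omega$.

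Fix a unit vector $e_0\in E_2$. Lemma A.2 gives a tame field $M=(M^t,M^b)$ on $\mathbb R\times E_2$ such that

- $M=(t,\nabla W_+(b))$ on $O^+$;
- $M=(t-1,\nabla W_j(b))$ on $O^-$;
- $M=(0,e_0)$ outside the interior of $\Omega$;
- $|M|$ is bounded below by a positive constant outside $O^+\cup O^-$.

There are only $k$ such fields, and they do not depend on the input.

#### 4.3.2 Proof of Theorem 3.5

Membership was proved in Section 4.1. For hardness, we complete the obstacle instance by defining $u$.

**Separating the pairs.** For each matched pair, with $h$ positive and $h'$ negative, take the segment
$$\{h+t(h'-h):-\tfrac14\le t\le\tfrac54\}.$$
Treat the root $o$ as a segment with the single parameter value $t=0$.

At parameter $t$, the positive group of coordinates is $1-t$ times that of $h$. Its entries for non-leaders are at most $\frac14$. If $t\le\frac12$, the leader's entries are $0$ or at least $\frac12$, and they spell out $(1,\tau)$.

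Compare such a position with a position on another segment. Either this leader's $s_+$ entry there is at most $\frac14$, or the other positive endpoint has the same leader and a different bundle. In both cases some coordinate differs by at least $\frac14$. For $t\ge\frac12$ the same argument applies to the negative group. Distinct segments are therefore at distance at least $\frac14$.

Moreover, if $y$ is within $\frac1{10}$ of a segment, thresholding one of the two groups at $\frac38$ recovers one of its defining points. The map $\mathrm{mate}$ supplies the other. So we can find and verify the nearby segment in polynomial time.

**The field.** The background field is $u^{\rm out}(y,b)=(o-y,-2b)$.

For a matched pair, write $y=h+t(h'-h)+y^\perp$ with $y^\perp$ orthogonal to $h'-h$. The *core* of the pair is
$$\{(t,b)\in\Omega,\ |y^\perp|\le\tfrac1{20}\}.$$
Using the field $M$ that belongs to the leader of $h'$, put
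$$u^{\rm in}=\big(M^t(t,b)(h'-h)+y^\perp,\ M^b(t,b)\big),\qquad u^{\rm mid}=(0,e_0).$$

The core of the root is $\{|y-o|\le\frac1{20},\ |b|\le2\}$. For it, put $u^{\rm in}=-u^{\rm out}$. Obtain $u^{\rm mid}$ by rotating consecutive pairs of coordinates of $u^{\rm in}$ through a right angle. This preserves $E$ because $d$ is even.

On a core, let $u=u^{\rm in}$. As the distance from the core grows to $\frac1{40}$, interpolate linearly to $u^{\rm mid}$. As it grows further to $\frac1{20}$, interpolate to $u^{\rm out}$. Everywhere else let $u=u^{\rm out}$.

The modified regions are disjoint and can be located efficiently, so $u$ is tame. All their coordinates are less than $R-1$ in absolute value, so (O2) holds.

Outside the cores, $|u|$ has an inverse polynomial lower bound:

- In unmodified regions, $|u^{\rm out}|\ge\frac1{20}$.
- Around the root, we interpolate between orthogonal vectors of length at least $\frac1{20}$.
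- In the first layer around a pair, if $(t,b)\notin\Omega$, both interpolated vectors have shape component $e_0$.
- In all remaining cases, we interpolate between $(0,e_0)$ and a polynomially bounded vector whose position component has length at least $\frac1{20}$.

**Rest points.** On the core of the root, and on the parts of a pair's core where $(t,b)\in O^\pm$, we have
$$u(y,b)=(y-h,\nabla W_h(b)), \tag{9}$$
where $h$ now denotes the root or the relevant point of the pair.

Let $\delta$ be small, and suppose that $|u(a)|\le\delta$. Then $a$ lies in a core. In the core of a pair, $|h'-h|\ge1$ gives $|M(t,b)|\le\delta$, so $(t,b)\in O^\pm$. Thus (9) applies in every case. It gives $V(y)<\frac14$ and $W_h(b)<\frac14$, so $W(a)<\frac12$ by (8). There are therefore no rest points of the first kind.

At a rest point of the second kind, Lemma 4.9 places $y$ within $\frac1{100}$ of a point $h$, and $W_h(b)\le2$. If $h$ is matched or is the root, then (9) applies and
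$$\langle\nabla W,u\rangle\ge V(y)+|\nabla W_h(b)|^2 .$$
Since $W\ge\frac12$, either $V(y)\ge\frac14$ or $W_h(b)\in[\frac14,2]$. The right side is then at least a positive constant, which exceeds $\delta$. So $h$ is an unmatched point other than the root, and rounding $y$ recovers it.

Proposition 4.3 and Lemma 4.8 complete the proof. ∎

### 4.4 Other Numbers of Players and Theorem 3.6

We construct an obstacle instance of constant size that has no rest point.

**Counting zero-sum tuples.** Let $\mathcal H$ be a finite set of nonzero integer vectors. Let $N_j$ be the number of zero-sum words over $\mathcal H$ with length $j$ and minimal period $j$, counted up to cyclic rotation. Then $N_1=0$, and the number of zero-sum $k$-tuples is
$$\sum_{j\mid k}jN_j .$$

Let $e$ be the unit vector of a new coordinate, and add $(j-1)e$ and $-e$ to $\mathcal H$, where $j\ge2$. A zero-sum word that uses these vectors contains at least $j$ of them. So this operation increases $N_j$ by one and leaves $N_i$ unchanged for $i<j$. By treating the divisors of $k$ in increasing order, we can prescribe $N_j$ modulo $k$ for every divisor $j>1$.

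Let $p$ and $p'$ be distinct primes dividing $k$. Arrange that $pN_p+p'N_{p'}\equiv1\pmod k$, and that $N_j\equiv0\pmod k$ for all other divisors. The number of zero-sum $k$-tuples is then $1+kc$ for some $c\ge0$. Call these tuples *positive*.

Now add $c$ further pairs $\{(k-1)e,-e\}$, each in its own new coordinate. Let $\mathcal N$ be the set of these coordinates. Each pair contributes exactly $k$ zero-sum $k$-tuples, which we call *negative*. The leader of such a tuple is the player using $(k-1)e$. Pad with a zero coordinate if necessary, so that the dimension $d-2$ is even.

**The obstacles.** Let $U_1$ be a $C^2$ piecewise polynomial function, with rational coefficients, that equals $100k|z-z'|^2$ within distance $\frac14$ of each $z'\in\mathcal H$ and exceeds $3$ elsewhere. With $R,\zeta,\varphi$ as in Section 4.3, set
$$U(z,t)=U_1(z)+|t|^2+\sum_{r\in\mathcal N}\zeta(z_r)\varphi(t).$$
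Conditions (O1) and (O3) hold with $w=d$.

If $(y,b)\in E$ and $W(y,b)\le3$, then $y$ is so close to a tuple $h\in\mathcal H^k$ that $|\sum_ih_i|<1$. This tuple must be zero-sum. Hence $O=\{a\in E:W(a)\le3\}$ is the disjoint union, over zero-sum tuples $h$, of the sets
$$\{100k|y-h|^2+W_h(b)\le3\}.$$
The gradient of $W$ on $E$ is nonzero wherever $\frac14\le W\le3$. By (7),
$$\chi(O)=(1+kc)-kc=1 .$$

Let $\Omega'$ be the part of $E$ where all coordinates lie in $[-(R-1),R-1]$. The set $\Omega'\setminus O$ is connected. Indeed, we can move $y$ radially out of the ball of radius $\frac14$ about a nearby tuple without entering $O$. The positions outside these disjoint balls form a connected set, since $\dim E_1\ge2$.

The field $a\mapsto-a$ has degree $(-1)^{\dim E}=1=\chi(O)$ on $\partial\Omega'$. Lemma A.2 therefore gives a tame field $u$ that equals $\nabla W$ on $O$, equals $-a$ outside the interior of $\Omega'$, and has no zero outside $O$. It satisfies (O2). By compactness, it has no $\delta$-rest point for some constant $\delta>0$.

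#### 4.4.1 Proof of Theorem 3.6

Applying Proposition 4.3 to this instance proves (a).

For (b), repeat the construction of Proposition 4.3 using the variant of Lemma 4.6 for a given 3CNF formula. If the formula is unsatisfiable, the same proof shows that there is no $\epsilon$-constrained equilibrium. If it is satisfiable, a feasible symmetric profile $x$ extends to an exact Nash equilibrium. This equilibrium meets the budget, so it is an exact constrained equilibrium. ∎

**Remark 4.10.** Condition (O3) was used only to obtain $\eta>\eta_0$. Without it, take $d=w=2$, $R=5$ and $U(t)=|t|^2$. Let $u(a)=a$ for $|a|\le2$. Interpolate to the right-angle rotation of $a$ at $|a|=3$, and then to $-a$ for $|a|\ge4$. This field has no $\delta$-rest point for small $\delta$. So if budgets need not be symmetrically feasible, nonexistence and NP-hardness hold for every $k\ge2$.

## 5 Conclusion and Open Problems

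Under a single symmetrically feasible collision constraint, approximate equilibria are guaranteed exactly when the number of players is a prime power. The complexity of finding one is then given by the class associated with that prime. For bi-matrix games, this answers the question of Kapron and Samieefar under the assumption PPA ≠ PPAD.

Our hardness results require inverse polynomial error, and the complexity for constant error remains open. They also use general resource matrices. It would be interesting to know whether they persist when each strategy uses only a bounded number of resources. Finally, we have not determined the algebraic complexity of the exact equilibria in Theorem 3.4.

## A Technical Lemmas

### A.1 Critical Points of Quadratic Functions

**Lemma A.1.** *A quadratic function $\Psi$ has finitely many critical values on $X$. If its coefficients are rational, there is a bound $B=2^{\mathrm{poly}}$, computable from the input size, such that:*

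*(a) Every critical value, and every coordinate of an isolated critical point, is rational with denominator at most $B$.*

*(b) If $x\in[-1,2]^{kn}$ and $|r_\Psi(x)|\le1/B$, then $x$ is within $B|r_\Psi(x)|$ of a critical point.*

*Proof.* The map $\Pi$ is affine on the sum of each face of $X$ and its normal cone. Thus $[-1,2]^{kn}$ is covered by finitely many polytopes on which $r_\Psi$ is affine. The critical points in each of them form a polytope. Along a segment of critical points, the derivative of $\Psi$ is nonnegative in both directions, so $\Psi$ is constant. This proves finiteness.

For rational data, all these polytopes have descriptions of polynomial size. Their vertices have polynomial bit length, which gives (a).

On each piece, the minimum of $\|r_\Psi\|_\infty$ is the value of a linear program. It is therefore zero or at least $2^{-\mathrm{poly}}$. When it is zero, Hoffman's bound [13] says that the distance to the zero set is at most a constant times the residual. By Cramer's rule this constant is $2^{\mathrm{poly}}$, which gives (b). ∎

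### A.2 Proof of Lemma 4.6

**Threshold gates.** Players 1 and 2 each own $m$ gates. The second component of their pure strategies names a gate index and a bit. For other players, the second component has no effect. The *value* of a gate is $m$ times the probability that its owner names it with bit $1$.

Each gate has an affine *test* with polynomially bounded coefficients. The test may depend on earlier gates owned by the other of players 1 and 2, and on first marginals of players other than its owner.

Player 1 wins one unit from player 2 when their indices agree. In addition, naming a gate with bit $1$ pays its owner $\gamma'$ times its test. These are polymatrix payoffs that depend only on marginals.

Let $\nu$ be any inverse polynomial, and let $\gamma'$ and then $\epsilon_0$ be small. Under the hypothesis of (b), the index distributions $p_1,p_2$ satisfy
$$\max_jp_2(j)-\epsilon'\le\langle p_1,p_2\rangle\le\min_jp_1(j)+\epsilon',\qquad\epsilon'=\epsilon_0+K\gamma'.$$
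So all index probabilities are within $2m\epsilon'$ of $1/m$. If a test has absolute value at least $\nu$, the inferior bit of that gate is played with probability at most $\epsilon_0/(\gamma'\nu)$.

Hence every gate has value in $[0,1+\nu]$. Its value is at least $1-\nu$ if its test is at least $\nu$, and at most $\nu$ if its test is at most $-\nu$. Such gates evaluate Boolean circuits without accumulating error. Copy gates pass bits between the two owners.

**Evaluating the field.** Let $Q$ be a large polynomial and take $\nu<1/(2Q^2)$. For each sample $t\in[Q]$, compare every coordinate of $x$ with the thresholds $(j+t/Q)/Q$ for $0\le j<Q$. A coordinate is within $\nu$ of at most one threshold over all samples. Therefore all but at most $kn$ samples read every comparison correctly, and these determine each coordinate to within $1/Q$.

For each sample, a Boolean circuit projects the reading onto $X$ and evaluates $v$ to accuracy $1/Q$. It writes each coordinate as a difference of two binary numbers whose range does not depend on $Q$.

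Let $\tilde v$ be the average of the outputs, regarded as a linear function of the gate values. Incorrect samples have polynomially bounded outputs. Since $v$ is tame, $|\tilde v-v(x)|\le K/Q+K\nu\le\delta'$ for large $Q$.

Pay player $i$ the additional amount $\tilde v_{i,s}$ for using first component $s$. This amount is computed from copies of the output digits owned by another player. Rescaling all payoffs to $[0,1]$, and $\epsilon_0$ with them, gives $\kappa$ and proves (a) and (b).

**The variant with a formula.** Add the following gates, with copy gates where needed.

- Each variable has a gate with test $0$. If its value is $t$, its two literal gates have tests $t-\frac23$ and $\frac13-t$.
- Each clause has a gate whose test is the sum of its literal gates minus $\frac12$.
- An *alarm* gate has as its test the number of clauses, minus $\frac12$, minus the sum of the clause gates.

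Replace each output digit by its conjunction with the alarm.

For each variable, at least one literal gate has value at most $\nu$. Choose an assignment that makes such a literal false for every variable. If the formula is unsatisfiable, some clause has all its literal gates at most $\nu$. For small $\nu$, the alarm is then at least $1-\nu$, and (b) holds as before.

If the formula is satisfiable, fix any $x$. Restrict the bits of the added gates to their values under a satisfying assignment. In particular, the alarm and all final output digits have bit $0$. Take an exact Nash equilibrium of the resulting game in the second components.

Every index is still available, so the index distributions remain nearly uniform. Every prescribed bit is therefore optimal, and removing the restriction creates no profitable deviation. Finally, $\tilde v=0$, so no change of first marginal is profitable. This is an exact Nash equilibrium with first marginals $x$. ∎

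### A.3 Extending a Vector Field

**Lemma A.2.** *Let $\Omega$ be a fixed compact convex body of dimension at least two. Let $O$ be a fixed compact smooth domain in its interior, with $\Omega\setminus O$ connected. Suppose a field is prescribed by polynomials with algebraic coefficients on each component of $O$ and outside the interior of $\Omega$. Suppose it points strictly out of $O$ along $\partial O$, and is nonzero with degree $\chi(O)$ on $\partial\Omega$. Then it has an extension to $\Omega$ that is tame and has no zero in the closure of $\Omega\setminus O$.*

*Proof.* We use two theorems of Hopf. An outward field on the boundary of a compact smooth Euclidean domain has degree equal to the Euler characteristic of the domain [20, §6]. A map from the boundary of a compact connected oriented $m$-manifold to $S^{m-1}$ extends over the manifold if its total degree is zero [12, Ch. 5].

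Apply the second theorem to the closure of $\Omega\setminus O$. Its boundary degree is $\chi(O)-\chi(O)=0$, so there is a continuous extension without zeros. Corners of $\partial\Omega$ can be rounded inside a collar and do not affect this argument.

Using piecewise linear cutoffs, choose any tame field with the prescribed values, possibly with additional zeros. Its difference from the continuous extension vanishes on $O$ and on $\partial\Omega$. Approximate this difference uniformly by a rational piecewise linear field supported between them. Adding a sufficiently close approximation to the tame field gives the required extension. ∎
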